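# Differentially Private Polynomial Evaluation on Vertically Partitioned Data Beyond an Honest Majority

Claude

*Autonomous unpublished manuscript*

***Abstract*—When $n$ clients hold different attributes of the same $m$ records, the Skellam Quantization Mechanism (SQM) of Bao et al. evaluates any polynomial with the accuracy of centralized differential privacy (DP). Its analysis covers one curious party at a time, and its secure computation needs an honest majority. How accurately can a polynomial be evaluated when most clients collude and no computational assumption is made?**

We show that, whatever the degree, the error is governed by the largest number $k$ of pairwise disjoint honest sets that a monomial touches. Centralized accuracy is attainable exactly when $k=1$. For $k=2$ we give an $\epsilon$-DP protocol with the optimal error $O(\sqrt m/\epsilon)$. Thus, against fewer than $2n/3$ colluding clients, every polynomial can be evaluated at the rate of a two-party inner product. For larger $k$, the exponent of $1/\epsilon$ lies between $k-1$ and $k$, and it equals $k-1$ under a collusion threshold whenever the number of honest clients divides $n$. All bounds extend uniformly to Rényi DP.

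## I. Introduction

In vertical federated learning (VFL), several organizations analyze a table whose columns are split among them. Bao et al. [1] study the release of $\sum_{\mathbf x\in\mathbf X}f(\mathbf x)$ for a polynomial $f$. Their mechanism SQM quantizes the data and adds Skellam noise inside the BGW protocol [2]. Its main guarantee [1, Lemma 4] is Rényi DP against the server or any single client, with error independent of the number $m$ of records.

**Challenges under collusion.** Clients may pool what they see. BGW is private only while fewer than half of them do so. Cryptographic substitutes tolerate more, but give only computational privacy. The obstacle is real: two distrustful parties need error of order at least $\sqrt m$ for an inner product [3], [4].

**Gaps.** A protocol for many clients can be restricted to disjoint groups of them, which yields lower bounds. Protocols face a harder task, because they must protect every possible set of honest clients, and these sets overlap. If $h$ clients are honest, spreading noise evenly gives error $\sqrt m/\epsilon^{(n-1)/h}$. With five clients and three colluders this is $\sqrt m/\epsilon^2$, although there is room for only two disjoint honest sets.

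**Our objective.** We seek protocols for every polynomial and every collusion pattern that pay for disjoint honest sets only.

### A. Our solution

**Shared masks.** When no three honest sets are pairwise disjoint, the parties mask each record with a sign that no permitted coalition can predict. They also hold shares of a bounded integer correlated with the mask, which lets them undo the masking inside one noisy sum. This gives error $O(\sqrt m/\epsilon)$, including in the five-client example.

**Signed noise allocation.** In general, the parties secretly divide a noise budget and attach signs to the possible divisions. Divisions that leave an honest set short of noise cancel in the adversary's view. The budget needed is then the number of disjoint honest sets, up to an arbitrarily small excess.

These two protocols are our contribution. We also prove the lower bounds against which they are measured. Theorem 1 states the combined result.

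## II. Preliminaries

**Notations.** We write $\lesssim$ and $\asymp$ for relations up to constants that may depend on the polynomial, its domain and the collusion pattern, but not on $m$ or the privacy parameters. For a family $\mathcal F$ of sets, $\mathrm{pk}(\mathcal F)$ is the largest number of pairwise disjoint members. Groups act on the right.

**Differential Privacy.** Rényi DP, or $(\alpha,\tau)$-RDP [5], bounds the Rényi divergence $D_\alpha$ on neighboring inputs by $\tau$. The case $\alpha=\infty$ is pure $\tau$-DP. Pure $\epsilon$-DP implies $D_\alpha\le\min\{\epsilon,\alpha\epsilon^2/2\}$ [6].

**Secure multiparty computation.** We use two facts about semi-honest parties.

*Secure sum* [8]. A sum in a finite abelian group can be delivered to chosen parties so that the view of any coalition can be simulated exactly from its own summands and outputs.

*General adversaries* [7]. If no two sets of a family cover all parties, then any finite function, with possibly randomized private outputs, can be computed so that the view of each set in the family can be simulated exactly from its inputs and outputs.

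**Discrete Laplace noise.** Integer noise with mass proportional to $e^{-\epsilon|z|/\Delta}$ gives $\epsilon$-DP for sensitivity $\Delta$. Suppose $|V|\le q/4$, and $V+Z$ is recovered from its residue modulo $q$ as a number in $[-q/2,q/2]$. The result is within $3|Z|$ of $V$, so a large modulus costs only a constant factor.

## III. Problem Formulation

The set $\mathcal P$ of parties consists of $n$ clients and a server. Client $j$ holds column $j$ of $\mathbf X$, whose $m$ rows satisfy $\|\mathbf x\|_2\le c$. The parties publish an estimate of $F(\mathbf X)=\sum_{\mathbf x\in\mathbf X}f(\mathbf x)$, where $f:\mathbb R^n\to\mathbb R^d$ is a nonconstant polynomial.

Parties are semi-honest. They have private coins and private channels, and no trusted setup. Messages are discrete, interaction is unrestricted, and protocols halt with probability one.

### A. Privacy Requirements

A *collusion pattern* $\Gamma$ is a nonempty family of proper subsets of $\mathcal P$, closed under taking subsets. Complements of its members are *honest sets*. The *threshold-$t$ pattern*, for $t<n$, permits up to $t$ clients together with the server.

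For each $A\in\Gamma$, the view of $A$ together with the output must be $(\alpha,\tau)$-RDP under changing one record in the columns outside $A$. Let $\mathrm{Err}$ be the infimum, over such protocols, of the worst-case root mean squared error.

For a monomial of $f$ whose variables form the set $J\ne\emptyset$, let $\mathcal H_J$ be the family of honest sets that meet $J$. Maximizing over these monomials, define

$$k=\max_J\mathrm{pk}(\mathcal H_J),\qquad k'=\max_J\min_{u\in\mathcal P}\mathrm{pk}\{H\in\mathcal H_J:u\notin H\}.$$

Then $k-1\le k'\le k$.

**A baseline solution.** Suppose $h$ clients are honest and the records are signs. All clients but one multiply each entry by a random sign of mean $\Theta(\epsilon^{1/h})$. The remaining client securely receives each record's product and publishes a noisy sum. For large $m$ the error is of order $\sqrt m/\epsilon^{(n-1)/h}$.

## IV. Proposed Solution

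Let $\alpha\in[2,\infty]$ and $\tau\in(0,1]$. Put

$$b=\max\{\tau,1/\alpha\},\qquad \sigma=(\tau b)^{-1/2},\qquad \Phi_j=\min\{m,\ \sigma\sqrt m\,b^{1-j}\}.$$

Under pure $\epsilon$-DP, $\sigma=1/\epsilon$ and $\Phi_j=\min\{m,\sqrt m/\epsilon^j\}$.

**Theorem 1.** *For every nonconstant polynomial and every collusion pattern:*

*(a) if $k=1$, then $\mathrm{Err}\asymp\min\{m,\sigma\}$;*

*(b) if $k=2$, then $\mathrm{Err}\asymp\Phi_1$;*

*(c) if $k\ge3$, then $\Phi_{k-1}\lesssim\mathrm{Err}\lesssim\Phi_{k'+\zeta}$ for every $\zeta>0$, where the last constant also depends on $\zeta$.*

For the threshold-$t$ pattern, let $h=n-t$ and let $r$ be the largest number of distinct variables in a monomial. Then $k=\min\{r,\lfloor n/h\rfloor\}$. Choosing $u\in J$ gives $k'\le\min\{r-1,\lfloor(n-1)/h\rfloor\}$. For $r\ge2$, pure DP and large $m$, the theorem reads as follows.

| Threshold | Optimal error |
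|---|---|
| $t<n/2$ | $\Theta(1/\epsilon)$ |
| $n/2\le t<2n/3$ | $\Theta(\sqrt m/\epsilon)$ |
| $t\ge 2n/3$, with $h\mid n$ or $rh\le n$ | $\sqrt m/\epsilon^{k-1+o(1)}$ |
| otherwise | between $\sqrt m/\epsilon^{k-1}$ and $\sqrt m/\epsilon^{k+o(1)}$ |

Proofs of Lemmas 2–5 are in the Appendix.

### A. Centralized Accuracy when $k=1$

Quantize the data and coefficients with a scale $\gamma$, as in [1]. For each monomial, no two sets in $\{A\in\Gamma:J\not\subseteq A\}$ cover $\mathcal P$. Using [7] for this family, the parties compute uniformly random additive shares of the monomial's sum over records. They combine their shares linearly, add local noise, and publish the secure sum.

Fix $A\in\Gamma$. If $J\not\subseteq A$, the run for $J$ reveals only uniform shares. If $J\subseteq A$, the coalition knows all inputs of that run and can simulate it entirely. So $A$ learns only the noisy total. With Skellam noise, this implements SQM under every pattern with $k=1$.

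With $\gamma=m$ and discrete Laplace noise from every party, the protocol is $\epsilon$-DP and has error $O(1+1/\epsilon)$. Taking $\epsilon=\sqrt{\tau b}$, or outputting zero if that is better, proves the upper bound in (a).

### B. Reduction to Products of Signs

For $k\ge2$ we treat the monomials separately and split the privacy budget among them. If $x[j]$ has exponent $e_j\ge1$, client $j$ rounds $(X[i,j]/c)^{e_j}$ to a random sign $s_{ij}$ with that mean. Put $s_i=\prod_{j\in J}s_{ij}$. After rescaling, $\sum_is_i$ estimates the monomial's sum with error $O(\sqrt m)$. It remains to estimate $\sum_is_i$ privately for the honest sets in $\mathcal H_J$.

**Lemma 1.** *Let $j\ge1$. If for all $m$ and $\epsilon\le1$ there are $\epsilon$-DP protocols with error $\lesssim(\sqrt m+1/\epsilon)\epsilon^{-j}$, then $\mathrm{Err}\lesssim\Phi_j$.*

*Proof.* Take $\epsilon=b$, run the protocol on a public subsample of rate $p$, and divide by $p$. If $b=\tau$, use $p=1$. Otherwise use $p=\tau/(2b)$, for which

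$$e^{(\alpha-1)D_\alpha}\le1-p+pe^{(\alpha-1)b}\le1+(\alpha-1)\tau.$$

The squared error is $\lesssim m/p+(pm+b^{-2})b^{-2j}/p^2$. If $pm\ge b^{-2}$, this is $\lesssim mb^{-2j}/p\asymp\sigma^2mb^{2-2j}$. Otherwise $m^2\le mb^{-2j}/p$. Outputting zero always has error $O(m)$, which completes the proof. □

### C. Shared Masks when $k=2$

A *move system* for a family $\mathcal H$ of nonempty sets of parties is a finite set $\Omega$ with a permutation group $G_H$ for each $H\in\mathcal H$. The groups of disjoint sets must commute. A function $Y$ from $\Omega$ to an abelian group is *additive* if

$$Y(\omega gg')-Y(\omega g)-Y(\omega g')+Y(\omega)=0$$

whenever $g\in G_H$, $g'\in G_{H'}$ and $H\cap H'=\emptyset$. Equivalently, the increment caused by a move of $H$ is unchanged by moves of sets disjoint from $H$.

**Main idea.** The parties sample a state $\omega$ so that the complement of $H$ cannot detect a move of $H$. Our first lemma says that conditions on disjoint pairs are all that this requires.

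**Lemma 2 (Private sampling).** *Let $Y$ be additive with values in a finite abelian group. There is an input-free protocol whose coins determine a uniform $\omega\in\Omega$, and which gives the parties additive shares of $Y(\omega)$. For each $H\in\mathcal H$, the conditional law of the view of $\mathcal P\setminus H$ given $\omega$ is constant on $G_H$-orbits.*

**Lemma 3 (Existence of a mask).** *If $\mathrm{pk}(\mathcal H)\le2$, there is a move system with each $G_H$ generated by an involution $\iota_H$, a function $Z:\Omega\to\{\pm1\}$ reversed by every $\iota_H$, and an additive $Y:\Omega\to\mathbb Z$ such that $\sum_\omega Z(\omega)Y(\omega)^2\ne0$.*

Apply Lemma 3 to $\mathcal H_J$. The resulting system does not depend on $m$ or $\epsilon$. Let $B=\max|Y|$ and $q=4mB$, and let $Q$ be the least even integer above $C/\epsilon$, for a large constant $C$. The function

$$M=Y+(Q/2)\mathbf 1\{Z=-1\}\pmod Q$$

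is additive.

**Algorithm 1: Shared masks**

1. For each record $i$, use Lemma 2 to sample an independent $\omega_i$, with shares of $M(\omega_i)$ and of $Y(\omega_i)\bmod q$.
2. Each party $u$ draws $\nu_{iu}\in\mathbb Z_Q$ with mass function $(1+\cos(2\pi z/Q))/Q$.
3. By secure sum modulo $Q$, publish $R_i=M(\omega_i)+\frac Q2\sum_{j\in J}\mathbf 1\{s_{ij}=-1\}+\sum_u\nu_{iu}$.
4. The server publishes a random sign $\chi_i$ with mean $\sin(2\pi R_i/Q)$.
5. By secure sum modulo $q$, publish $\sum_i\chi_iY(\omega_i)$ plus discrete Laplace noise of scale $4B/\epsilon$ from every party.
6. Divide by $\beta=2^{-|\mathcal P|}\,\mathbb E[ZY\sin(2\pi Y/Q)]$.

**Privacy analysis.** Fix $H\in\mathcal H_J$, and let $V_i$ be its complement's view of Step 1 for record $i$. Lemma 2 gives $\mathbb E[Z(\omega_i)\mid V_i]=0$. Hence

$$\big|\mathbb E[e^{2\pi\mathrm iM(\omega_i)/Q}\mid V_i]\big|\le2\pi B/Q.$$

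The Fourier coefficients of each $\nu_{iu}$ equal $1/2$ at frequencies $\pm1$ and vanish at all other nonzero frequencies. Condition on $V_i$, the input signs and the coalition's noise. Every value of $R_i$ then has probability between $(1-2\pi B/Q)/Q$ and $(1+2\pi B/Q)/Q$. So Steps 1–4 are $\epsilon/2$-DP for large $C$.

Given the view so far, the states $\omega_i$ are independent, and only the changed record's state has a different law. Its contribution lies in $[-B,B]$. An honest party's noise therefore makes Step 5 conditionally $\epsilon/2$-DP.

**Utility analysis.** We have $\mathbb E[\chi_i\mid\omega_i,s_i]=2^{-|\mathcal P|}s_iZ(\omega_i)\sin(2\pi Y(\omega_i)/Q)$, so $\chi_iY(\omega_i)$ has mean $\beta s_i$. Also

$$2^{|\mathcal P|}\beta=\frac{2\pi}Q\mathbb E[ZY^2]+O(Q^{-3}),$$

so $|\beta|\gtrsim\epsilon$ for large $C$. The error is $\lesssim(\sqrt m+1/\epsilon)/\epsilon$. Lemma 1 gives the upper bound in (b).

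### D. Signed Noise Allocation for General $k$

**Lemma 4.** *Let $\mathcal F$ be a family of nonempty sets of parties, and let $\zeta>0$. There is $c_0>0$ such that, for every $\epsilon\le1$, an input-free protocol gives each party $v$ a sign $\nu_v$ with*

$$\Big|\mathbb E\prod_{v\in\mathcal P}\nu_v\Big|\ge c_0\epsilon^{\mathrm{pk}(\mathcal F)+\zeta},\qquad \Big|\mathbb E\Big[\prod_{v\in H}\nu_v\ \Big|\ \text{view of }\mathcal P\setminus H\Big]\Big|\le\frac\epsilon3\quad(H\in\mathcal F).$$

Choose $u$ as in the definition of $k'$, and let $\mathcal F=\{H\in\mathcal H_J:u\notin H\}$. For each record, draw fresh signs and deliver $s_i\prod_v\nu_{iv}$ to $u$ by a secure sum modulo 2. Party $u$ publishes the total with discrete Laplace noise of scale $2/\epsilon$, divided by $\mathbb E\prod_v\nu_v$.

If $u$ is honest, her noise gives $\epsilon$-DP. Otherwise each delivered sign has conditional bias at most $\epsilon/3$, which also gives $\epsilon$-DP. The error is $\lesssim(\sqrt m+1/\epsilon)\epsilon^{-k'-\zeta}$, and Lemma 1 gives the upper bound in (c).

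### E. Optimality

The next lemma completes the proof of Theorem 1.

**Lemma 5.** *Always $\mathrm{Err}\gtrsim\min\{m,\sigma\}$. If $k\ge2$, then $\mathrm{Err}\gtrsim\Phi_{k-1}$.*

## V. Applications

### A. Principal Component Analysis

The covariance matrix uses $f(\mathbf x)=\mathbf x^T\mathbf x$. Each monomial has at most two variables, so $k\le2$. For fixed $n$, Theorem 1 gives the optimal order of error for this matrix under every collusion pattern.

### B. Logistic Regression

Bao et al. replace the sigmoid by a Taylor polynomial. Higher orders create gradient monomials that involve more clients. For $t<2n/3$, the gradient sum of any fixed order can still be released with error $O(\sqrt m/\epsilon)$. The order affects only the constant.

### C. Discussions

**On the remaining gap.** When $k\ge3$ and $k'=k$, our pure-DP bounds differ by a factor $\epsilon^{-1-o(1)}$. We have not closed this gap.

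**On complexities.** The results concern attainable accuracy, and we report no experiments. The constants can be large. In particular, the data-independent sampling of Lemma 2 is very expensive, and we claim no polynomial bound on its cost.

## VI. Related Work

**DP with secure computation.** Emulating a trusted curator goes back to [13], [14], and is applied to VFL in [1], [15]. Part (a) combines this approach with [7]. Hu and Cadambe [21] study the accuracy of differentially private secure multiplication of several inputs.

**Distrustful parties.** The two-party $\sqrt m$ barrier is due to McGregor et al. [3] and was sharpened by Haitner et al. [4]. Kairouz et al. [16] prove that randomized response is optimal when each party holds one bit and communicates by broadcast. Recent minimax results for two data holders concern correlation [17], regression [18] and covariance [19]. They already exhibit the $\sqrt m/\epsilon$ scale, and Hadar et al. [20] give an interactive analogue under communication limits. These works do not address overlapping honest sets.

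**Techniques.** The recursion in Lemma 2 is inspired by player simulation [7]. Lemma 3 adapts retractions, covers that count wall crossings, and gluing equations from the theory of cube complexes [10], [11]. Lemma 5 uses the partition argument [9], conditional independence given a transcript [3], martingale stopping in the style of [22], and a fingerprinting derivative identity [23].

## VII. Conclusion

We extended private polynomial evaluation in VFL from one curious party to arbitrary collusion, with optimal error for every threshold below two thirds. Efficient sampling and the exact exponent for the remaining patterns are open.

## Appendix

### A. Private Sampling

**An auxiliary group.** Consider a move system for a family $\mathcal C$. Embed $g\in G_H$ in $\prod_{\mathcal F\subseteq\mathcal C}\mathrm{Sym}(\Omega)$ by placing $g$ in the coordinates $\mathcal F\ni H$ and the identity elsewhere. Let $K$ be the group generated by all these images, and $K_{\mathcal L}$ the subgroup generated by those with $H\in\mathcal L$.

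The group $K$ acts on $\Omega$ through coordinate $\mathcal C$, and is itself a move system under right multiplication. It has two useful properties.

- The map $\rho_{\mathcal L}:(g_{\mathcal F})_{\mathcal F}\mapsto(g_{\mathcal F\cap\mathcal L})_{\mathcal F}$ is a homomorphism. It fixes $K_{\mathcal L}$ and kills all other generators.
- Elements of $K_{\mathcal C\setminus\{H\}}$ have equal coordinates at $\mathcal F$ and $\mathcal F\setminus\{H\}$, so the intersection of these subgroups over $H$ is trivial. Let $\mathrm{enc}(g)$ list the indicator vectors, modulo 2, of the cosets $gK_{\mathcal C\setminus\{H\}}$. Then $\mathrm{enc}$ is injective. It is additive because each component is moved by only one set.

*Proof of Lemma 2.* We use induction on $|\mathcal H|$. Since $\omega$ will be uniform, it suffices to show that the joint law of the view and $\omega$ is invariant under $\omega\mapsto\omega g$, for $g\in G_H$.

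Suppose first that the sets are pairwise disjoint. A party announces a uniform $\omega_*$, and one member of each $H$ privately draws a uniform $g_H\in G_H$. Put $\omega=\omega_*\prod_Hg_H$. Additivity gives

$$Y(\omega)=Y(\omega_*)+\sum_H\big(Y(\omega_*g_H)-Y(\omega_*)\big).$$

This is a sharing, and the invariance follows from the uniformity of $g_H$.

Otherwise, choose distinct $H_0,H_1$ with a common party $u$. Let $\mathcal C=\mathcal H\setminus\{H_0,H_1\}$, and form $K$ for $\mathcal C$. Let $\mathcal A$ be the finite group of additive functions on $K$ with the same target as $Y$. Let $K_i$ be generated by the groups of the sets in $\mathcal C$ that are disjoint from $H_i$.

For $i=0,1$, define a move system for $\mathcal C\cup\{H_i\}$ on $\mathcal A\times K$. Sets in $\mathcal C$ multiply the second coordinate on the right. The moves of $H_i$ are all maps

$$(y,z)\mapsto(y+\Delta_{zK_i},\,z),$$

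where, for each coset $E$ of $K_i$, the function $\Delta_E\in\mathcal A$ is constant on $E$. These moves commute with $K_i$. The three functions $y(z)$, $y$ and $\mathrm{enc}(z)$ are additive. By induction, they can be shared for a uniform state $(y_i,z_i)$.

The parties repeat the following attempt until it succeeds.

1. Run the two inductive protocols independently.
2. Deliver $y_0$ and $y_1$ to $u$, and publish $\mathrm{enc}(z_0)-\mathrm{enc}(z_1)$, by secure sums.
3. Party $u$ draws a uniform $\omega_*\in\Omega$. She announces whether $y_0+y_1$ is the function $z\mapsto Y(\omega_*z)$.

The attempt succeeds if this equality holds and $z_0=z_1=:z$, which has positive probability. Put $\omega=\omega_*z$. The parties then hold shares of $y_0(z)+y_1(z)=Y(\omega)$.

Failed attempts are independent of the successful one. Given success, $(\omega_*,y_0,y_1,z)$ is uniform subject to the equality in Step 3, so $\omega$ is uniform. A coalition's view can be simulated from its two inductive views, together with $(\omega_*,y_0,y_1)$ if it contains $u$. Given the states, the two inductive views are independent and have their original conditional laws.

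For $H\in\mathcal C$ and $g\in G_H$, the substitution $z\mapsto zg$ preserves all these laws and sends $\omega$ to $\omega g$.

For $H_0$, the coalition does not contain $u$. Given $g\in G_{H_0}$, keep $y_1$ and $z$, replace $\omega_*$ by $\omega_*'=\omega_*zgz^{-1}$, and add $\Delta=Y(\omega_*'\,\cdot)-Y(\omega_*\,\cdot)$ to $y_0$. This is a bijection of the successful states, and it sends $\omega$ to $\omega g$. For $w\in K_0$,

$$\Delta(zw)=Y(\omega gw)-Y(\omega w)=Y(\omega g)-Y(\omega).$$

So $\Delta$ is constant on $zK_0$, and $(y_0,z)$ has changed by a move of $H_0$. The law of the view is therefore preserved. The case of $H_1$ is symmetric. □

### B. Existence of a Mask

*Proof of Lemma 3.* We add the sets one at a time, starting from a single point with $Z=Y=1$. Suppose $(\Omega,Z,Y)$ works for $\mathcal C$, with $\lambda=\sum ZY^2\ne0$, and let $H_*$ be the next set.

Let $\mathcal L$ consist of the members of $\mathcal C$ disjoint from $H_*$, and put $\mathcal O=\mathcal C\setminus\mathcal L$. Since $\mathrm{pk}(\mathcal H)\le2$, **no two members of $\mathcal L$ are disjoint**.

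**Step 1: a larger group.** Form $K$ for $\mathcal C$. The action on $Z$ defines a character $\mathrm{sgn}$ of $K$ that equals $-1$ on every $\iota_H$. Let $K^H$ be generated by $\iota_H$ and the involutions of the sets disjoint from $H$.

Consider pairs $(z,p)$, where $z\in K$ and $p$ has one bit for each pair $(H,E)$, with $E$ a left coset of $K^H$. Let $\iota_H$ replace $z$ by $z\iota_H$ and flip the bit $(H,zK^H)$. These maps are involutions, and those of disjoint sets commute. They generate a finite group $G$ that maps onto $K$. We write $G_{\mathcal L}$ and $G_{\mathcal O}$ for the corresponding subgroups.

For $w\in G_{\mathcal L}$ define

$$\varphi(w)=-\tfrac12\sum_\omega Z(\omega)\big(Y(\omega w)-Y(\omega)\big)^2.$$

This depends only on the image of $w$ in $K$, and $\varphi(w^{-1})=\mathrm{sgn}(w)\varphi(w)$.

*Claim.* If $aw=w'a'$ with $a,a'\in G_{\mathcal O}$ and $w,w'\in G_{\mathcal L}$, then $\varphi(w)=\varphi(w')$. If also $\mathrm{sgn}(a)=-1$, this value is zero.

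Applying $\rho_{\mathcal L}$ in $K$ shows that $w$ and $w'$ have the same image, which proves the first assertion.

For the second, apply both sides to $(1,0)$. The odd word $a$ leaves some bit $(H,E)$ equal to one, with $H\in\mathcal O$. Neither $w$ nor $w'$ touches this bit. Hence $E$ meets both $K_{\mathcal O}$ and $w'K_{\mathcal O}$. Applying $\rho_{\mathcal L}$ shows that the image of $w'$ lies in $\rho_{\mathcal L}(K^H)$, so it is a product of involutions of sets disjoint from $H$. Therefore $\iota_H$ preserves $Y(\omega w')-Y(\omega)$ while reversing $Z$. This proves the claim.

**Step 2: a corrected second moment.** On $G\times G$ put

$$T(g,g')=\sum_\omega Z(\omega)Y(\omega g)Y(\omega g').$$

Define $\psi(awa')=\mathrm{sgn}(a)\varphi(w)$ on $G_{\mathcal O}G_{\mathcal L}G_{\mathcal O}$, and $\psi=0$ elsewhere. The claim shows that $\psi$ is well defined. It satisfies $\psi(g^{-1})=\mathrm{sgn}(g)\psi(g)$.

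Let $T'(g,g')=\mathrm{sgn}(g)\psi(g^{-1}g')$. This function is symmetric, and it is invariant in each argument under right multiplication by $G_{\mathcal O}$. Every disjoint pair of sets in $\mathcal C$ includes a member of $\mathcal O$, so $T'$ is additive in each argument.

Thus $U=T-T'$ is rational, symmetric and additive in each argument. It satisfies $U(zg,zg')=\mathrm{sgn}(z)U(g,g')$ for $z\in G$. Expanding the square in $\varphi$ gives $T(1,w)-\varphi(w)=\lambda(1+\mathrm{sgn}\,w)/2$. Consequently

$$U(w,w')=\tfrac\lambda2(\mathrm{sgn}\,w+\mathrm{sgn}\,w')\qquad(w,w'\in G_{\mathcal L}).\tag{1}$$

**Step 3: from moments to multiplicities.** Let $\Lambda$ be the lattice of integer-valued additive functions on $G$, with the action $(y\cdot g)(z)=y(gz)$. Let $N\subseteq\Lambda$ consist of the functions constant on $G_{\mathcal L}$.

View $U$ as a quadratic element of the symmetric algebra of $\Lambda\otimes\mathbb Q$. By (1), it vanishes modulo $N$, so it lies in the ideal generated by $N$. Since $U\cdot g=\pm U$, it lies in the ideal generated by $N\cdot g$ for every $g$.

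In the group ring $R=\mathbb Q[\Lambda]$, let $I_g$ be the kernel of the map to $\mathbb Q[\Lambda/(N\cdot g)]$. The substitution $[y]\mapsto e^y$ identifies the completion $\hat R$ at the augmentation ideal with the completed symmetric algebra. Under it, $I_g\hat R$ is generated by $N\cdot g$.

The completion of a Noetherian ring is flat, and flat extension preserves finite intersections of ideals [12, Theorems 8.8 and 7.4]. Hence $U\in(\bigcap_gI_g)\hat R$. So some $\mu\in\bigcap_gI_g$ agrees with $U/2$ modulo terms of degree at least three. In other words, $\mu$ is a finitely supported rational function on $\Lambda$ that sums to zero on every coset of every $N\cdot g$, and

$$\sum_y\mu(y)\,y\otimes y=U.$$

Average the translates of $\mu$ with weights $\mathrm{sgn}(g)$, which preserves these properties, and then clear denominators. We obtain an integer-valued $\mu$ that sums to zero on cosets of $N$ and satisfies $\mu(y\cdot g)=\mathrm{sgn}(g)\mu(y)$. Moreover $\sum_y\mu(y)y(1)^2\ne0$, because $U(1,1)=\lambda$.

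**Step 4: the new involution.** Let

$$\Omega^+=\{(y,i,z):y\in\Lambda,\ 1\le i\le|\mu(y)|,\ z\in G\},\qquad (y,i,z)g=(y\cdot g,i,zg).$$

Put $Z^+=\mathrm{sign}\,\mu(y)$ and $Y^+=y(1)$. All requirements hold for $\mathcal C$, and $\sum Z^+(Y^+)^2\ne0$.

Partition $\Omega^+$ into classes according to $(y+N,z)$. In each class $Z^+$ sums to zero. The group $G_{\mathcal L}$ preserves $N$ and permutes the classes freely. In one class from each orbit, pair the points of opposite sign, and transport this pairing by $G_{\mathcal L}$.

This defines an involution $\iota_{H_*}$ that reverses $Z^+$ and commutes with $G_{\mathcal L}$. It changes $y$ by a function constant on $G_{\mathcal L}$, so its increment of $Y^+$ is invariant under $G_{\mathcal L}$. Thus $Y^+$ is additive for $\mathcal C\cup\{H_*\}$. □

### C. Signed Noise Allocation

*Proof of Lemma 4.* A *demand* $\ell$ assigns a number $\ell_H\ge0$ to every nonempty $H\subseteq\mathcal P$. A *plan* of cost $D$ for $\ell$ is an input-free protocol that gives each party a real weight $w_u$ and an integer amount $a_u$, both from finite sets. Write $w_H=\prod_{u\in H}w_u$ and $a(H)=\sum_{u\in H}a_u$. We require:

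- $a(\mathcal P)=D$ always, and $\mathbb Ew_{\mathcal P}\ne0$;
- $\mathbb E[w_H\mid\text{view of }\mathcal P\setminus H]=0$ whenever $a(H)<\ell_H$.

That view determines $a(H)$, since the total is fixed. Amounts may be negative.

Let $\kappa(\ell)$ be the infimum of $D/N$ over positive integers $N$ and plans of cost $D$ for $N\ell$. The condition for $H=\mathcal P$ gives $\kappa\ge0$. Amounts can be scaled by positive integers. Independent plans can be combined by multiplying weights and adding amounts. Giving one unit to party $u$ shows that $\kappa((\mathbf 1\{u\in H\})_H)\le1$. So $\kappa$ is finite, monotone, positively homogeneous and subadditive. In particular, it is convex and Lipschitz. We show that

$$\kappa(\ell)\le\max\Big\{\sum_{H\in\mathcal D}\ell_H:\ \mathcal D\text{ is a pairwise disjoint family}\Big\}.\tag{2}$$

By continuity, we may assume that $\ell$ is strictly positive and that $\kappa$ is differentiable at $\ell$, with gradient $y$. Then $y\ge0$, $\kappa(\ell)=\langle y,\ell\rangle$, and $\sum_{H\ni u}y_H\le1$ for every $u$. It suffices to prove that $y_{H_0}>0$ implies $y_{H_0}\ge1$, because $y$ is then the indicator of a disjoint family.

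**An exchange step.** Suppose $y_{H_0}>0$. Let $\ell^0$ be $\ell$ with coordinate $H_0$ set to zero. For all small rational $\eta>0$ we have $\kappa(\ell^0+\eta\mathbf 1)<\kappa(\ell)$. For a common $N$ with $\eta N$ an integer, choose

- a plan $(w,a)$ for $N(\ell+\eta\mathbf e_{H_0})$, with $D/N$ arbitrarily close to $\kappa(\ell+\eta\mathbf e_{H_0})$;
- a plan $(w',a')$ for $N(\ell^0+\eta\mathbf 1)$, with cost $D'<N\kappa(\ell)\le D$.

Run both independently. For a large integer $L$, the parties also draw nonnegative integers $j_u$, uniform subject to $\sum_uj_u=L\eta N$. They do so by drawing privately from $\{0,\dots,L\eta N\}$, publishing the secure sum, and retrying on failure. Party $u$ takes the new amount and weight

$$La_u-j_u\qquad\text{and}\qquad w_uw_u'\,[\delta^{j_u}](1-\delta)^{a'_u-a_u},$$

where $[\delta^j]$ extracts a power series coefficient.

The new cost is $L(D-\eta N)$. The mean total weight is a positive multiple of

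$$\mathbb Ew_{\mathcal P}\cdot\mathbb Ew'_{\mathcal P}\cdot[\delta^{L\eta N}](1-\delta)^{D'-D},$$

which is nonzero because $D'<D$.

The view of $\mathcal P\setminus H$ determines $a(H)$, $a'(H)$ and $j(H)$. Given this view, $(j_u)_{u\in H}$ is uniform subject to its sum. So the conditional mean weight of $H$ is a multiple of

$$\mathbb E[w_H\mid\text{view}]\cdot\mathbb E[w'_H\mid\text{view}]\cdot[\delta^{j(H)}](1-\delta)^{a'(H)-a(H)}.$$

Suppose this is nonzero, so that both plans meet their demands at $H$. If $a(H)\ge N(\ell_H+\eta)$, the new amount of $H$ is at least $LN\ell_H$. Otherwise $H\ne H_0$, and

$$a'(H)\ge N(\ell_H+\eta)>a(H)\ge N\ell_H.$$

The series is then a polynomial. Hence $j(H)\le C$ for a constant $C$ independent of $L$, and the new amount is at least $LN\ell_H-C$.

Letting $L\to\infty$ gives $\kappa(\ell)\le D/N-\eta$. Thus $\kappa(\ell)\le\kappa(\ell+\eta\mathbf e_{H_0})-\eta$, so $y_{H_0}\ge1$. This proves (2).

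**From a plan to signs.** Apply (2) to the indicator of $\mathcal F$, and fix a plan with $D/N\le\mathrm{pk}(\mathcal F)+\zeta$. Rescale the weights into $[-1,1]$.

One party at a time, replace $w_u$ by zero when $a_u<0$. The view of $\mathcal P\setminus\{u\}$ determines this event and all other weights, and $w_u$ has conditional mean zero on the event. By the tower property, the replacement changes none of the conditional means in the definition of a plan.

Put $\theta=(\epsilon/3)^{1/N}$. Party $u$ draws a sign with mean $w_u\theta^{a_u}\in[-1,1]$. The product of all signs has mean $\theta^D\mathbb Ew_{\mathcal P}$. For $H\in\mathcal F$, the product over $H$ has conditional mean $\theta^{a(H)}\mathbb E[w_H\mid\text{view}]$. This vanishes unless $a(H)\ge N$, so its absolute value is at most $\epsilon/3$. □

### D. Lower Bounds

We first record an inequality for martingales that move one at a time.

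**Lemma 6.** *Let $k\ge2$, and let $Z^1,\dots,Z^k$ be bounded martingales for $(\mathcal F_t)_{0\le t\le R}$. Suppose they start at zero, and each step changes at most one predetermined martingale. Let $Z^u_R=L^u+N^u$ with $|L^u|\le\Theta$, all bounded and $\mathcal F_R$-measurable. Put $\nu=\sum_u|N^u|$, $\theta_t=\max_{s\le t}\mathbb E[\Theta^k\mid\mathcal F_s]^{1/k}$, and*

$$\Psi=\prod_uL^u+\sum_uN^u\prod_{v\ne u}L^v.$$

*Then $\mathbb E\Psi\le(2^k+3)\,\mathbb E[\theta_R^{k-2}\nu^2]$.*

*Proof.* The product $\Pi_t=\prod_uZ^u_t$ is a martingale with mean zero. With $\nu_t=\mathbb E[\nu\mid\mathcal F_t]$, we have $|Z^u_t|\le\theta_t+\nu_t$. Let $E$ be the event that $\nu_t>\theta_t$ at some time. Let $S$ be the first such time, with $S=R$ off $E$. Then $\mathbb E\Psi=\mathbb E[\Psi-\Pi_S]$.

Off $E$, both $\nu$ and $\Theta$ are at most $\theta_R$. Expanding $\Pi_R$ gives $|\Psi-\Pi_R|\le2^k\theta_R^{k-2}\nu^2$.

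On $E$, at least $k-1$ factors of $\Pi_S$ have absolute value at most $2\theta_S$, and the other at most $2\nu_S$. So $|\Pi_S|\le2^k\theta_S^{k-2}\nu_S^2$. Also $|\Psi|\le2\Theta^k+\Theta^{k-2}\nu^2$. Conditioning on $\mathcal F_S$ and using Jensen's inequality,

$$\mathbb E[\Theta^k\mathbf 1_E]\le\mathbb E[\theta_S^{k-2}\nu_S^2\mathbf 1_E]\le\mathbb E[\theta_R^{k-2}\nu^2\mathbf 1_E].$$

Adding these bounds proves the lemma. □

*Proof of Lemma 5.* Fix a private protocol with worst-case error $\mathcal E<\infty$.

**Step 1: moments of the leakage.** Let $P,Q$ have $D_\alpha\le\tau$ in both directions, and put $\xi=(P-Q)/(P+Q)$. Under $(P+Q)/2$,

$$\mathbb E|\xi|^r\le2\,r!\,\tau b^{r-1}\quad(r=2,3,\dots),\qquad \mathbb E\frac1{1-\xi^2}\le\frac32.\tag{3}$$

To see this, let $l=\log(P/Q)$ and $s=1/(2b)\le\alpha-1$. Since $\mathbb E_Pl\ge0$,

$$\mathbb E_P[e^{sl}-1-sl]\le e^{s\tau}-1\le\tau/b.$$

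Hence $\mathbb E_Pl_+^r\le r!(2b)^r\tau/b$. The symmetric bound and $|\xi|\le|l|/2$ give the first claim. The second expectation is $\sum(P+Q)^3/(8PQ)\le(6+2e)/8$, because $D_2\le1$.

**Step 2: the centralized bound.** Neighboring output laws satisfy $\|\sqrt P-\sqrt Q\|_2^2\le2\mathbb E\xi^2\le8/\sigma^2$. Replacing at most $\sigma/6$ records therefore changes the output law by at most $1/2$ in total variation. For a single replacement, $D_{1/2}\le1$ gives $\sum\min(P,Q)\ge1/(2e)$.

Choose two records with different values of $f$, and replace $\min\{m,\max\{1,\lfloor\sigma/6\rfloor\}\}$ copies of one by the other. The two output laws overlap by a constant, so $\mathcal E\gtrsim\min\{m,\sigma\}$.

**Step 3: reduction to $k$ players.** Let $k\ge2$. Extend $k$ disjoint honest sets that meet a monomial to a partition of $\mathcal P$. In the relevant coordinate of $f$, the monomials that meet all blocks sum to a nonzero polynomial. Choose a point $\mathbf z$ of the ball where it is nonzero.

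Player $u$ simulates block $u$ and holds $x^u\in\{\pm1\}^m$. Record $i$ agrees with $\mathbf z$ on that block if $x^u_i=1$, and is zero there otherwise. The target coordinate becomes $G=\sum_ig(x^1_i,\dots,x^k_i)$, where the top Fourier coefficient $\hat g$ of $g$ is nonzero.

Let $T$ consist of all messages between blocks and the output. The complement of each block sees $T$, so $T$ is $(\alpha,\tau)$-RDP in each input bit.

Take uniform inputs. The probability of a transcript prefix is a product of one function of each $x^u$. Hence the $x^u$ are independent given any prefix, and a message changes only its sender's conditional law.

Given $T$, let $a^u$ and $C^u$ be the mean and covariance of $x^u$. Put

$$\xi^u_i=\mathbb E[x^u_i\mid T,x^u_{-i}],\qquad(\eta^u_i)^2=\mathbb E[(\xi^u_i)^2\mid T].$$

Given all other input bits, $\xi^u_i$ is the variable of Step 1, so it satisfies (3).

**Step 4: $\mathcal E\gtrsim\sqrt m$.** Use Step 3 with two blocks. Conditional independence gives $\mathrm{Var}(G\mid T)\ge\hat g^2\,\mathrm{tr}(C^1C^2)$. The conditional laws have full support, so each $C^u$ is invertible.

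The reciprocal of $((C^u)^{-1})_{ii}$ is the least squared error of an affine prediction of $x_i^u$ from $x^u_{-i}$. It is therefore at least $1-(\eta_i^u)^2$. By (3) and Jensen's inequality, $h_u=\mathrm{tr}((C^u)^{-1})/m$ has mean at most $3/2$. The inequality of arithmetic and geometric means gives

$$\mathrm{tr}(C^1C^2)\ge m(\det C^1\det C^2)^{1/m}\ge\frac m{h_1h_2}.$$

The last expression is convex in $(h_1,h_2)$, so $\mathcal E^2\ge4\hat g^2m/9$.

**Step 5: splitting the second moments.** Return to $k$ blocks. Condition on $T$ and omit the index $u$. We have $\mathrm{Cov}(x,\xi_i)=(C-I)\mathbf e_i+\eta_i^2\mathbf e_i$. By Cauchy–Schwarz, $\|(C+I)^{-1/2}\mathrm{Cov}(x,\xi_i)\|\le\eta_i$. Hence

$$\big((C-I)^2(C+I)^{-1}\big)_{ii}\le4\eta_i^2.$$

Let $N$ be the part of $C-I$ on the eigenspaces of $C$ with eigenvalue at most 3. Let $L=aa^T+C-I-N$. For an eigenvalue $z\le3$ we have $(z-1)^2\le4(z-1)^2/(z+1)$, and for $z>3$ we have $z-1\le2(z-1)^2/(z+1)$. With $\Theta_i=16\max_u(\eta^u_i)^2$, this gives

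$$\mathbb E[x^u(x^u)^T\mid T]-I=L^u+N^u,\qquad L^u\succeq a^u(a^u)^T,\qquad N^u\succeq-I,$$

$$L^u_{ii}\le\Theta_i,\qquad\sum_j(N^u_{ij})^2\le\Theta_i.$$

By (3), $\mathbb E\Theta_i^r\lesssim\tau b^{2r-1}$ for each fixed integer $r\ge1$.

**Step 6: information about the products.** Let $s_i=\prod_ux^u_i$ and $M=\mathbb E[\sum_is_i\mid T]=\sum_i\prod_ua^u_i$. We claim that

$$\mathbb EM^2\lesssim\mathcal I:=m\tau b^{2k-3}.\tag{4}$$

By martingale convergence, it suffices to treat transcripts truncated after finitely many steps. Apply Lemma 6 to $Z^u_t=\mathbb E[x^u_ix^u_j\mid\mathcal F_t]-\mathbf 1\{i=j\}$, with the entries $L^u_{ij},N^u_{ij}$ and $\Theta=\max\{\Theta_i,\Theta_j\}$. Call the resulting variable $\Psi_{ij}$. The Schur product theorem and $N^u\succeq-I$ give

$$\sum_{i,j}\Psi_{ij}\ge M^2-k\sum_i\Theta_i^{k-1}.$$

Put $W_i=\max_t\mathbb E[\Theta_i^k\mid\mathcal F_t]$. For the pair $(i,j)$ we have $\theta_R^{k-2}\le b^{2k-4}\big(1+(W_i+W_j)/b^{2k}\big)$. Lemma 6, symmetry and the row bounds on $N^u$ yield

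$$\sum_{i,j}\mathbb E\Psi_{ij}\lesssim b^{2k-4}\sum_i\mathbb E\big[\Theta_i(1+W_i/b^{2k})\big].$$

By Cauchy–Schwarz and Doob's inequality, $\mathbb E[\Theta_iW_i]\le2(\mathbb E\Theta_i^2\,\mathbb E\Theta_i^{2k})^{1/2}\lesssim\tau b^{2k+1}$. This proves (4).

**Step 7: from information to error.** Mark each record independently with probability $\rho\in[0,1/2]$. Marked records are uniform subject to $s_i=1$, and the others are uniform. The input has density $\prod_i(1+\rho s_i)$, so $\mathbb E_\rho G=\mathbb E_0G+\rho\hat gm$.

Let $\hat G$ be the estimate, and let $S'$ be the sum of $s_i$ over unmarked records. Differentiating the density gives

$$\frac d{d\rho}\mathbb E_\rho\hat G=\frac{\mathbb E_\rho[\hat GS']}{1-\rho}.$$

Let $\mathcal D$ specify the marked records and their values. Given $\mathcal D$, the variable $S'$ has mean zero, the variance of $G$ is $O(m)$, and (4) applies to the unmarked records. Therefore

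$$|\mathbb E_\rho[\hat GS']|=\Big|\mathbb E_\rho\big[(\hat G-\mathbb E[G\mid\mathcal D])\,\mathbb E[S'\mid T,\mathcal D]\big]\Big|\lesssim(\mathcal E+\sqrt m)\sqrt{\mathcal I}.$$

Integrating over $\rho$ and using Step 4 gives $m\lesssim\mathcal E(1+\sqrt{\mathcal I})$. Hence $\mathcal E\gtrsim\min\{m,m/\sqrt{\mathcal I}\}=\Phi_{k-1}$. □
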